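# A Short Regret Proof for SPEED in Linear Heteroscedastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit data collection for policy evaluation in linear bandits with unknown, action-dependent noise. Mukherjee, Xie, Hanna and Nowak (2024) state that their algorithm SPEED exceeds the mean squared error (MSE) of the oracle design by $O(d^3n^{-3/2}\log n)$, up to a problem-dependent constant. We first rewrite the oracle design as a linear program, which reduces the comparison with the oracle to scalar inequalities. We then give a short proof of the rate $d^3n^{-3/2}$, with no logarithm and under a weaker budget condition. The published statement needs two corrections: exploration must cover the quadratic features, and the constant must involve the optimality gap of the linear program. Finally, we show that the statement is false if either correction is omitted.

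## 1 INTRODUCTION

A learned policy is usually tested on a limited budget before it is deployed. The accuracy of the test depends on which actions are sampled, and the best choice depends on noise variances that must be learned from the same budget of $n$ rounds. The excess MSE over an oracle that knows the variances is called the *regret*.

For unstructured variances, regret of order $n^{-3/2}$ is known up to logarithms, with constants that grow with the number of actions (Antos et al., 2008; Carpentier and Munos, 2011). Mukherjee et al. (2024) consider means that are linear, and variances that are quadratic, in a $d$-dimensional feature. Their algorithm SPEED explores for $\Gamma=\sqrt n$ rounds and then follows the design that is optimal for the estimated variances. The formal version of their Theorem 1 asserts that, once $n\gtrsim d^4\sigma_{\max}^4\log^2(A/\delta)/\sigma_{\min}^4$,

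$$\mathcal R_n=O_{\kappa^2,H_U^2}\left(\frac{B^*d^3\sigma_{\max}^2\log n}{\sigma_{\min}^2\,n^{3/2}}\right). \tag{1}$$

Here $B^*$ is an explicit problem-dependent quantity and $\delta=n^{-3}$. The other symbols are defined in Section 2.

Their proof uses a three-part regret decomposition, a Kiefer–Wolfowitz type theorem, and perturbation bounds for inverse design matrices. It also relies on their Lemma 1, which claims that $\Gamma$ samples estimate a variance to accuracy $\widetilde O(1/\Gamma)$. The attainable accuracy is of order $1/\sqrt\Gamma$, and with it their first-order argument gives only $n^{-5/4}$. We know of no later proof. This leads to the question:

> **Is there a short and complete proof that SPEED has regret of order $d^3n^{-3/2}$?**

There is, once the statement is corrected. Our contributions are as follows.

**1.** We show that a small relative error $\varepsilon$ in the variances increases the loss by only a factor $1+\varepsilon^2$ (Lemma 2). The proof uses only the Cauchy–Schwarz and AM–GM inequalities, and it replaces the matrix analysis.

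**2.** We prove a bound of the form (1), without the logarithm, for all $n\ge16d^4$ (Theorem 1). We keep the model, the exploration length and the estimators of SPEED, and we add no assumption on the instance. We change the explored actions and replace $B^*$ by another problem-dependent constant.

**3.** We do not prove (1) verbatim, because it is false. The published exploration rule can have regret of order $1/n$, and no exploration rule of length $\sqrt n$ achieves (1) with the published $B^*$ (Theorem 2).

Appendix A.1 discusses related work and the origin of each ingredient.

## 2 PRELIMINARIES

Each of $A$ actions has a known feature $x(a)\in\mathbb R^d$ with $\|x(a)\|\le H_U$. Pulling $a_t$ returns $r_t=x(a_t)^\top\theta_*+\eta_t$. The noise is drawn independently at each pull. It is centered and $\kappa^2$-sub-Gaussian, and its variance at action $a$ is $\sigma^2(a)=x(a)^\top\Sigma_*x(a)$. Both $\theta_*$ and $\Sigma_*$ are unknown.

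**Assumption 1.** Every action satisfies $0<\sigma_{\min}^2\le\sigma^2(a)\le\sigma_{\max}^2$.

Sub-Gaussianity gives $\sigma^2(a)\le\kappa^2$, so $\gamma:=\kappa^2/\sigma_{\min}^2\ge1$.

The target policy $\pi$ has value $z^\top\theta_*$, where $z=\sum_a\pi(a)x(a)$. We take $z\ne0$, since otherwise there is nothing to estimate. The letters $C,c$ denote positive absolute constants, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$.

## 3 OPTIMAL DESIGN AS A LINEAR PROGRAM

In this section we remove the matrix inverse from the loss. For sampling proportions $b$ and standard deviations $s(a)>0$, the loss of weighted least squares (WLS) is

$$\mathcal L_n(b,s)=\frac1n\,z^\top\mathbf A_{b,s}^{-1}z,\qquad \mathbf A_{b,s}=\sum_a\frac{b(a)}{s^2(a)}\,x(a)x(a)^\top .$$

If $\mathbf A_{b,s}$ is singular, we use the pseudoinverse when $z$ lies in its range, and set the loss to $\infty$ otherwise. The oracle loss is $\mathcal L_n^*=\min_b\mathcal L_n(b,\sigma)$.

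### 3.1 Computing the Design

Call $u\in\mathbb R^A$ a *representation* if $\sum_au(a)x(a)=z$. Call it *basic* if the features on its support are linearly independent. Its *cost* is

$$J_s(u)=\sum_a|u(a)|\,s(a).$$

**Proposition 1 (Elfving, 1952).** *Some basic representation $u$ minimizes $J_s$ over all representations. The design $b(a)=|u(a)|s(a)/J_s(u)$ minimizes $\mathcal L_n(\cdot,s)$, and the minimum is $J_s(u)^2/n$.*

**Proof.** Let $G$ have columns $\sqrt{b(a)}\,x(a)/s(a)$, so that $GG^\top=\mathbf A_{b,s}$. The least squared norm of a solution of $Gg=z$ is $n\mathcal L_n(b,s)$. Substituting $u(a)=g(a)\sqrt{b(a)}/s(a)$ gives

$$n\mathcal L_n(b,s)=\min_u\sum_{a:\,b(a)>0}\frac{u^2(a)s^2(a)}{b(a)},$$

where $u$ ranges over representations that vanish wherever $b$ does. By Cauchy–Schwarz the sum is at least $J_s(u)^2$, with equality when $b\propto|u|s$.

The minimizers of $J_s$ form a nonempty compact convex set. If $v$ is a linear dependency among the features on the support of a minimizer $u$, then $J_s(u+tv)$ is affine for small $|t|$, and hence constant. So every extreme point of this set is basic. ∎

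### 3.2 Oracle Loss and Gap

Let $\rho=\min_uJ_\sigma(u)$. Then $\mathcal L_n^*=\rho^2/n$. Since $\pi$ is itself a representation, $\rho\le\sigma_{\max}$.

Define the *gap* $\Delta$ as the largest number in $(0,1]$ such that every basic representation satisfies

$$J_\sigma(u)=\rho\qquad\text{or}\qquad J_\sigma(u)^2\ge(1+\Delta)\rho^2. \tag{2}$$

There are finitely many basic representations, so every instance has a positive gap. The optimum need not be unique.

## 4 SPEED AND ITS REGRET

In this section we specify the algorithm, bound its regret, and show that our corrections are necessary.

### 4.1 Details of the Algorithm

The explored actions are chosen by the following standard lemma.

**Lemma 1 (Exploration design).** *Let the vectors $\phi(a)$ span $\mathbb R^k$, and let $m\ge k$. Choose $a_1,\dots,a_m$, with repetitions allowed, to maximize $\det V$, where $V=\sum_t\phi(a_t)\phi(a_t)^\top$. Then $\phi(a)^\top V^{-1}\phi(a)\le k/(m-k+1)$ for every $a$.*

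**Proof.** Put $\ell=\phi(a)^\top V^{-1}\phi(a)$. Appending $a$ to the list gives a matrix $V_+$ with $\det V_+=(1+\ell)\det V$. The $m+1$ numbers $\phi(a_t)^\top V_+^{-1}\phi(a_t)$ sum to $k$, so one of them is at most $k/(m+1)$. Deleting that entry leaves a list of length $m$ with determinant at least $(1-\frac{k}{m+1})(1+\ell)\det V$. By maximality this is at most $\det V$, and the claim follows. ∎

From now on, $\phi(a)\in\mathbb R^k$ is the coordinate vector of $x(a)x(a)^\top$ in a basis of the span of these matrices. Thus $k\le d^2$. Set

$$\Gamma=\lfloor\sqrt n\rfloor,\qquad N=n-\Gamma-d,\qquad\lambda=d^3/\sqrt n.$$

**Algorithm 1 (SPEED with corrected exploration).**

1. Pull the actions $a_1,\dots,a_\Gamma$ given by Lemma 1 for $\phi$ and $m=\Gamma$.
2. Fit $\theta_*$ by ordinary least squares, and let $y_t$ be the squared residuals. Let $\widehat\Sigma$ minimize $\sum_t(x(a_t)^\top Sx(a_t)-y_t)^2$ over $S$. Put $\hat\sigma^2(a)=x(a)^\top\widehat\Sigma x(a)$.
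3. If $\min_a\hat\sigma^2(a)\ge\lambda\max_a\hat\sigma^2(a)>0$, set $s=\hat\sigma$. Otherwise set $s\equiv1$.
4. Take $\hat u$ and $\hat b$ from Proposition 1 for $s$. Pull each action $T(a)=\lceil N\hat b(a)\rceil$ more times.
5. Return $z^\top\hat\theta$, where $\hat\theta$ is a WLS fit, with weights $s^{-2}$, to the rewards from line 4.

Since $\hat b$ is supported on at most $d$ actions, the algorithm uses at most $n$ pulls.

Line 1 replaces the published rule, which explores only $d$ actions. Lines 3 and 4 handle two cases that the published pseudocode leaves open: a variance estimate may be negative or nearly zero, and rounding down may drop a needed action. Ties between optimal designs are broken in favor of a basic one. The algorithm does not need to know $\kappa$, $\sigma_{\min}$, $\sigma_{\max}$ or $\Delta$.

### 4.2 Regret Analysis

As in Mukherjee et al. (2024), the regret is $\mathcal R_n=\mathbb E[(z^\top(\hat\theta-\theta_*))^2]-\mathcal L_n^*$.

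**Theorem 1 (Regret of Algorithm 1).** *For every $n\ge16d^4$,*

$$\mathcal R_n\le C\left(\frac{\gamma^2}{\Delta}+\gamma^4\right)\frac{d^3\sigma_{\max}^2}{n^{3/2}}.$$

**Discussion of Regret:** This is (1) with $B^*\log n$ replaced by $\kappa^2(\gamma/\Delta+\gamma^3)$, which does not depend on $n$. Neither the spanning assumption on $\pi$ nor the approximation oracle of the original analysis is needed. Theorem 2 shows that the factor $1/\Delta$ is unavoidable. We do not claim that the powers of $d$ and $\gamma$ are sharp.

**Proof of Theorem 1.** The proof has four steps.

**Step 1 (The loss given the exploration data).** The features used in line 4 are linearly independent. Hence WLS fits their sample means $\bar r(a)$ exactly, and $z^\top\hat\theta=\sum_a\hat u(a)\bar r(a)$. Given the exploration data, this estimate is unbiased with variance

$$\sum_{a:\,\hat u(a)\ne0}\frac{\hat u^2(a)\sigma^2(a)}{T(a)}\le\frac MN,\qquad M:=J_s(\hat u)\,J_{\sigma^2/s}(\hat u).$$

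Since $N\ge n-2\sqrt n\ge n/2$, we have $1/N-1/n\le4n^{-3/2}$. Therefore

$$\mathcal R_n\le\frac{\mathbb EM}{N}-\frac{\rho^2}{n}\le\frac2n\,\mathbb E(M-\rho^2)_++\frac{4\sigma_{\max}^2}{n^{3/2}}. \tag{3}$$

**Step 2 (Variance errors enter at second order).** Let $\varepsilon=\max_a|\hat\sigma^2(a)/\sigma^2(a)-1|$.

**Lemma 2 (Plug-in loss).** *We always have $M\le\sigma_{\max}^2\max(1,1/\lambda)$. If $s=\hat\sigma$ and $\varepsilon\le1/2$, then*

$$M\le\rho^2\big(1+\varepsilon^2+4\varepsilon\,\mathbf 1\{4\varepsilon\ge\Delta\}\big)\le\rho^2\big(1+17\varepsilon^2/\Delta\big).$$

**Proof.** Since $\hat u$ minimizes $J_s$, every representation $u$ satisfies

$$M\le J_s(\hat u)^2\max_a\frac{\sigma^2(a)}{s^2(a)}\le J_s(u)^2\max_a\frac{\sigma^2(a)}{s^2(a)}.$$

Line 3 ensures $\max s^2/\min s^2\le\max(1,1/\lambda)$, so taking $u=\pi$ proves the first claim.

For the second claim, take $u$ with $J_\sigma(u)=\rho$. This gives

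$$M\le\frac{1+\varepsilon}{1-\varepsilon}\,\rho^2\le(1+4\varepsilon)\rho^2,$$

which settles the case $4\varepsilon\ge\Delta$.

Suppose $4\varepsilon<\Delta$. By Cauchy–Schwarz, $J_\sigma(\hat u)^2\le M<(1+\Delta)\rho^2$. As $\hat u$ is basic, (2) forces $J_\sigma(\hat u)=\rho$. Now AM–GM gives

$$M\le\left(\sum_a|\hat u(a)|\sigma(a)\cdot\frac12\Big(\frac{s(a)}{\sigma(a)}+\frac{\sigma(a)}{s(a)}\Big)\right)^2\le(1+\varepsilon^2)\rho^2,$$

because $\frac14(t+1/t)^2=1+\frac{(t^2-1)^2}{4t^2}\le1+\varepsilon^2$ whenever $|t^2-1|\le\varepsilon\le1/2$. ∎

**Step 3 (Estimating the variances).**

**Lemma 3 (Variance concentration).** *If $\lambda\le1$, then $\|\varepsilon\|_4\le C\gamma\sqrt\lambda$.*

**Proof.** Put $h=2d^2/\sqrt n$, so that $dh=2\lambda$ and $k/(\Gamma-k+1)\le h$. Let $c_t(a)=\phi(a)^\top V^{-1}\phi(a_t)$. Lemma 1 and Cauchy–Schwarz give

$$\sum_tc_t(a)^2=\phi(a)^\top V^{-1}\phi(a)\le h,\qquad|c_t(a)|\le h.$$

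The least squares formula reads $\hat\sigma^2(a)=\sum_tc_t(a)y_t$. Since $\sigma^2$ is linear in $\phi$, we also have $\sigma^2(a)=\sum_tc_t(a)\sigma^2(a_t)$. Hence

$$q(a):=\hat\sigma^2(a)-\sigma^2(a)=\underbrace{\sum_tc_t(a)(\eta_t^2-\mathbb E\eta_t^2)}_{\textbf{Noise}}+\underbrace{\sum_tc_t(a)(y_t-\eta_t^2)}_{\textbf{Residual}}.$$

*Reduction to $8^d$ actions.* There are $\binom{3d-1}{2d}\le8^d$ monomials of degree $2d$ in $x(a)$. So the vectors of these monomials span a space of dimension $k'\le8^d$. Apply Lemma 1 in that space with $m=k'$, and let $\mathcal A_0$ be the set of chosen actions. By Cauchy–Schwarz, every linear function $f$ of the monomials satisfies $|f(a)|\le k'\max_{\mathcal A_0}|f|$. Since $q$ is a quadratic form in $x(a)$, we may take $f=q^d$. This gives

$$\max_a|q(a)|\le8\max_{a\in\mathcal A_0}|q(a)|. \tag{4}$$

The set $\mathcal A_0$ is deterministic and is used only in the analysis.

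*Noise term.* Take $p=4d$. By Bernstein's inequality (Appendix A.2), for each $a$ this term has $L^p$ norm at most $C\kappa^2(\sqrt{ph}+ph)\le C\kappa^2\sqrt\lambda$. Taking the maximum over $\mathcal A_0$ costs a factor $|\mathcal A_0|^{1/p}\le2$. Since $p\ge4$, the bound also holds in $L^4$.

*Residual term.* The vector of residuals is $\eta-\xi$, where $\xi=P\eta$ and $P$ is a deterministic orthogonal projection of rank at most $d$. Thus $y_t-\eta_t^2=\xi_t(\xi_t-2\eta_t)$. By Cauchy–Schwarz, for all $a$ at once, the residual term has absolute value at most $\sqrt{hW}$, where $W=\sum_t\xi_t^2(\xi_t-2\eta_t)^2$.

Each $\xi_t$ is $\kappa^2P_{tt}$-sub-Gaussian, because $\sum_iP_{ti}^2=P_{tt}\le1$. The triangle and Hölder inequalities then give

$$\|W\|_2\le\sum_t\|\xi_t\|_8^2\,\|\xi_t-2\eta_t\|_8^2\le C\kappa^4\sum_tP_{tt}\le C\kappa^4d.$$

So $\|\sqrt{hW}\|_4\le C\kappa^2\sqrt\lambda$. Inserting both bounds into (4) and dividing by $\sigma_{\min}^2$ proves the lemma. ∎

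**Step 4 (Combining the bounds).** If $\lambda>1/(3\gamma)$, the first claim of Lemma 2 gives $M\le3\gamma\sigma_{\max}^2\le9\gamma^2\lambda\sigma_{\max}^2$. The theorem then follows from (3).

Now let $\lambda\le1/(3\gamma)$. When $\varepsilon\le1/2$, all estimates lie in $[\sigma_{\min}^2/2,\,3\kappa^2/2]$, so line 3 sets $s=\hat\sigma$. When $\varepsilon>1/2$, we have $1\le16\varepsilon^4$. The two claims of Lemma 2 therefore give, in every case,

$$(M-\rho^2)_+\le\sigma_{\max}^2\left(\frac{17\varepsilon^2}{\Delta}+\frac{16\varepsilon^4}{\lambda}\right).$$

By Lemma 3, the expectation of the right side is at most $C\sigma_{\max}^2(\gamma^2/\Delta+\gamma^4)\lambda$. Substituting this into (3) proves Theorem 1. ∎

**Remark 1 (Role of the gap).** The term $4\varepsilon\mathbf 1\{4\varepsilon\ge\Delta\}$ in Lemma 2 is also at most $(4\varepsilon)^4/\Delta^3$, and at most $4\varepsilon$. Using these bounds in Step 4 gives

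$$\mathcal R_n\le C\gamma^4\sigma_{\max}^2\left(\frac{d^3}{n^{3/2}}+\min\left\{\frac{d^6}{\Delta^3n^2},\ \frac{d^{3/2}}{n^{5/4}}\right\}\right).$$

So on a fixed instance the gap affects only a lower-order term. Uniformly over all gaps, the rate is $n^{-5/4}$.

### 4.3 Lower Bound

We now show that both corrections are needed. A *two-stage procedure* explores for at most $\sqrt n$ rounds. It then fixes a representation $u$ and counts $T(a)$, positive on the support of $u$, with $\sum_aT(a)\le n$. It reports $\sum_au(a)\bar r(a)$, computed from fresh rewards.

A second-stage WLS estimate of the value has this form whenever it is defined. The class therefore covers SPEED with any exploration rule.

**Theorem 2 (Lower Bound).** *There is a family of Gaussian instances, with $d=3$ and $A=6$, that satisfies the assumptions of Mukherjee et al. (2024) and on which $\kappa$, $H_U$, $\sigma_{\max}$, $1/\sigma_{\min}$ and $B^*$ are uniformly bounded, such that the following hold for every $n$.*

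*(a) If a two-stage procedure explores only $d$ actions, chosen before any reward is seen, then $\mathcal R_n\ge c/n$ on some instance with $\Delta\ge c$.*

*(b) Every two-stage procedure has $\mathcal R_n\ge c\,n^{-5/4}$ on some instance with $\Delta\asymp n^{-1/4}$.*

Each part contradicts (1) for large $n$. Part (b) matches both the order $1/(\Delta n^{3/2})$ of Theorem 1 and the uniform rate of Remark 1.

**Proof. Step 1 (Environment).** Take $\theta_*=0$ and the features

$$(1,0,1),\quad(-1,0,1),\quad(0,1,1),\quad(0,-1,1),\quad(1,1,0),\quad(1,-1,0).$$

Let $\pi=(1,1,3,1,1,1)/8$, so that $z=(1,1,3)/4$.

The six matrices $x(a)x(a)^\top$ form a basis of the symmetric $3\times3$ matrices. So for $j\in\{1,2,3,4\}$ and small $\tau$, a unique symmetric $\Sigma_*$ gives $\sigma(j)=1+\tau$ and $\sigma(a)=1$ for $a\ne j$. Call this instance $E(j,\tau)$. At $\tau=0$ we have $\Sigma_*=I/2$.

The third coordinate of $z$ shows that every representation has $u(1)+\dots+u(4)=3/4$. Hence $\sum_a|u(a)|\ge3/4$, with equality exactly on the segment joining

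$$u'=(2,0,3,1,0,0)/8\qquad\text{and}\qquad u''=(3,1,2,0,0,0)/8.$$

These are the only basic points of the segment, and $|u'(j)-u''(j)|=1/8$ for each $j\le4$.

By continuity, there is $\tau_0\in(0,1/6]$ such that, for $|\tau|\le\tau_0$, the eigenvalues of $\Sigma_*$ lie in $[1/4,1]$ and $u',u''$ remain the two cheapest basic representations. Our family consists of the instances $E(j,\tau)$ with $0<|\tau|\le\tau_0$. The costs of $u'$ and $u''$ differ by $|\tau|/8$, so $\Delta\asymp|\tau|$.

With $w(a)=\pi(a)x(a)$ and a term $0\le\beta_n\le C$, the published constant is

$$B^*=H_U^2\,\big\|\mathbf A_{b_*,\sigma}^{-1}z\big\|^2\,\Big\|\sum_ab_*(a)w(a)w(a)^\top\Big\|\,\Big\|\Big(\sum_a\frac{b_*(a)w(a)w(a)^\top}{\sigma^2(a)+\beta_n}\Big)^{-1}z\Big\|.$$

The oracle design $b_*$ is proportional to $u'\sigma$ or to $u''\sigma$. It therefore puts weight at least $c$ on each of three linearly independent features. Since also $\pi(a)\ge1/8$, the quantity $B^*$ is uniformly bounded.

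**Step 2 (No representation suits both signs).** Fix $j$ and $\tau>0$, and let the index $\pm$ refer to $E(j,\pm\tau)$. Then $J_\pm(u)=\sum_a|u(a)|\pm\tau|u(j)|$, so every representation has $J_+(u)+J_-(u)\ge3/2$. Choosing the better of $u',u''$ for each sign gives $\rho_++\rho_-\le3/2-\tau/8$.

Put $e_\pm(u)=J_\pm(u)^2-\rho_\pm^2$. Since $\rho_\pm\ge1/2$, we have $e_\pm(u)\ge J_\pm(u)-\rho_\pm\ge0$. Hence $e_+(u)+e_-(u)\ge\tau/8$.

By Cauchy–Schwarz, the conditional MSE $\sum_au^2(a)\sigma^2(a)/T(a)$ is at least $J_\sigma(u)^2/n$. Let $\mathbb P_\pm$ be the laws of the first stage, including any randomization. Integrating against $\min(d\mathbb P_+,d\mathbb P_-)$ gives

$$n(\mathcal R_n^++\mathcal R_n^-)\ge\mathbb E_+e_+(u)+\mathbb E_-e_-(u)\ge\frac\tau8\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big). \tag{5}$$

**Step 3 (Choosing the instance).** For (a), only three actions are explored, so some $j\le4$ is left out with probability at least $1/4$. For this $j$ we have $1-\mathrm{TV}\ge1/4$. Taking $\tau=\tau_0$ in (5) proves (a).

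For (b), take $j=1$ and $\tau=\tau_0n^{-1/4}$. The two Kullback–Leibler divergences between $\mathcal N(0,(1+\tau)^2)$ and $\mathcal N(0,(1-\tau)^2)$ sum to $8\tau^2/(1-\tau^2)^2\le9\tau^2$. The chain rule gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le9\tau^2\sqrt n\le1/4$. Pinsker's inequality gives $\mathrm{TV}\le1/2$, and (5) proves (b). ∎

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

We proved the $d^3n^{-3/2}$ regret rate for SPEED with corrected exploration. Once the algorithm selects an optimal representation, the first-order effect of the variance errors cancels, so $\sqrt n$ exploration rounds suffice. Near ties between representations prevent this selection, and the worst-case rate of two-stage procedures is then $n^{-5/4}$. Our lower bound does not cover algorithms that revise their design during data collection, and these are the natural candidates for a gap-free $n^{-3/2}$ bound.

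## A APPENDIX

### A.1 Related Works and Sources of the Ideas

The problem, the two-stage scheme and its estimators are those of Mukherjee et al. (2024). Their design criterion is classical $c$-optimality with $c=z$. Proposition 1 is Elfving's theorem, in the linear programming form used by Harman and Jurík (2008).

The closest precedent for Lemma 2 is the analysis of two-stage Neyman allocation by Zhao (2023). For two arms, it uses the second-order effect of variance errors to justify a pilot of size $\sqrt n$. That setting has only one representation, so no gap arises. Our AM–GM step is the usual proof of the Kantorovich inequality. What we add is the treatment of the choice among representations, and the matching lower bound.

Weltz et al. (2023) proposed exploring with an optimal design on the quadratic features. Lemma 3 is a relative of their Theorem 3.1, with a Cauchy–Schwarz bound in place of sample splitting. Lemma 1 is the exchange argument for D-optimal designs (Fedorov, 1972; Madan et al., 2019; Bhaskara et al., 2023), and the same add-then-delete proof appears in Fampa and Lee (2026). Inequality (4) is the known power trick for norming sets; see Altschuler and Parrilo (2021, Section 4.1). Theorem 2 uses Le Cam's two-point method.

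Dragazis et al. (2026) study the evaluation of many policies in linear bandits. They bound sample complexity, whereas we bound the excess MSE over a variance-aware oracle.

### A.2 Probability Tools

We use the following textbook facts.

**Sub-Gaussian moments** (Vershynin, 2018, Proposition 2.5.2). A variable $X$ is $\kappa^2$-sub-Gaussian if $\mathbb Ee^{tX}\le e^{\kappa^2t^2/2}$ for all real $t$. Then $\|X\|_p\le C\kappa\sqrt p$ for $p\ge1$.

**Bernstein's inequality** (Vershynin, 2018, Lemma 2.7.6 and Theorem 2.8.2, in moment form). If the $\eta_t$ are independent and $\kappa^2$-sub-Gaussian, then for fixed reals $c_t$ and $p\ge1$,

$$\Big\|\sum_tc_t(\eta_t^2-\mathbb E\eta_t^2)\Big\|_p\le C\kappa^2\Big(\sqrt{p\textstyle\sum_tc_t^2}+p\max_t|c_t|\Big).$$

**Chain rule and Pinsker's inequality** (Lattimore and Szepesvári, 2020, Lemma 15.1 and Chapter 14). Suppose one sampling rule is run for a bounded number of rounds in two bandits with reward laws $\nu_a$ and $\nu_a'$. The laws of the two histories satisfy

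$$\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_a\mathbb E[\text{number of pulls of }a]\,\mathrm{KL}(\nu_a\|\nu_a'),\qquad \mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb P')/2}.$$
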